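# Tight Competitive Ratios for Online EV Charging with a State-Dependent Rate Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*—Yi, Lin and Chen studied an electric vehicle (EV) that buys energy online at prices in $[1,\theta]$, departs at an unknown time, and incurs dissatisfaction $\alpha$ per missing unit. They found the optimal competitive ratio $\pi^*\le\min\{\sqrt\alpha,\theta\}$ and showed that a constant rate limit does not change it. We determine how far this result extends when the limit is a known function of the state of charge, called the charging curve. All ratios below are worst cases over a class of curves. For non-increasing curves, the optimal ratio is exactly $\min\{\sqrt\alpha,\theta\}$ for deterministic algorithms and exactly $\pi^*$ for randomized ones. For non-decreasing curves, we find the exact deterministic ratio. It is $(1+o(1))\sqrt{(\alpha\ln\alpha)/2}$ when $\theta=\alpha\to\infty$, as is the deterministic ratio for single-peaked curves. For curves whose logarithm has total variation at most $V$ before the final taper, the deterministic and randomized ratios are both $\Theta(\min\{\alpha,\theta,\sqrt{\alpha(1+V)}\})$. For unrestricted curves, both equal the trivial bound $\min\{\alpha,\theta\}$, even if the departure time is known.

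## I. Introduction

An EV owner who faces real-time prices must choose between buying now and waiting for a cheaper slot that may never come. Yi, Lin and Chen [1] model this choice by adding a linear penalty for missing energy to the electricity bill. They first find the optimal competitive ratio $\pi^*$ without a charging rate limit. They then show, by divide and conquer, that the rate limit is free: the same ratio is achievable under it.

That argument treats all slots alike, because each delivers the same amount of energy. In practice, the power that a battery accepts depends on its state of charge, and the dependence differs considerably across vehicles [9], [11]. Once the curve has a rising part, a purchase also buys access to faster charging later. An offline schedule that is slightly ahead can then exploit a short cheap period that is almost useless to the online schedule.

We ask for which curves the guarantee of [1] survives, and what replaces it otherwise. Prices are normalized to $[1,\theta]$, the dissatisfaction per unit is $\alpha$, and each ratio is the worst case over the stated class of curves. Our contributions are as follows.

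▷ In Sec. V-A, we consider tapering (non-increasing) curves. The optimal deterministic ratio is exactly $\min\{\sqrt\alpha,\theta\}$, which appears in [1] only as an upper estimate of $\pi^*$. Randomization, which is useless under a constant limit, restores $\pi^*$.

▷ In Sec. V-B, we find the exact deterministic ratio $\pi^\uparrow$ for rising (non-decreasing) curves, for all $\alpha$ and $\theta$. The deterministic ratio for single-peaked curves exceeds it by at most $(\alpha-1)/\pi^\uparrow$. For $\theta=\alpha\to\infty$, both are $(1+o(1))\sqrt{(\alpha\ln\alpha)/2}$, so the square-root bound of [1] fails.

▷ In Sec. V-C, as our main result, we let the logarithm of the curve have total variation at most $V$ before its final taper. We determine the ratio up to absolute constants:
$$\Theta\big(\min\{\alpha,\ \theta,\ \sqrt{\alpha(1+V)}\}\big).$$
The upper bound is deterministic. The lower bound holds for randomized algorithms and needs only one valley in the curve. If the price range is wide enough, even an affine curve forces a loss of this order.

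▷ In Sec. V-D, we show that over all curves no randomized algorithm improves on the better of "never charge" and "always charge". Knowing the departure time, an extension proposed in [1], does not help.

## II. Related Work

The closest work is [1] and its journal version [2]. It builds on one-way trading [3] and is related to $k$-min search [4] and the CR-Pursuit framework [5]. Rate limits also leave the competitive guarantee unchanged in online inventory management [6] and in online conversion with switching costs [7]. Wang et al. [8] find that they matter for online conversion when the horizon is known, but not when it is unknown. In all these models, the rate limit does not depend on the algorithm's earlier decisions.

State-dependent charging power has been treated by mathematical programming with known prices [9], by robust optimization [10], and in fair power allocation at charging stations [11]. We know of no competitive analysis of it in the model of [1]. The lower bound that earlier work gives for our problem is $\pi^*$.

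We borrow several ideas. Fixed and random reservation prices come from [3], and the distribution in Theorem 3 is the purchase profile of [1] on its worst input. Our price-dependent spending caps resemble nested booking limits [12]. Thresholds that are exponential in the amount spent are standard for online knapsack [13]. Descending prices followed by a Grönwall-type inequality are the usual route to lower bounds, as in [8], and Theorem 11 uses Yao's principle [14]. The new ingredients are cheap periods that only the offline schedule can use, and a potential function that controls its lead.

## III. Problem Formulation

We normalize the battery capacity and the lowest price to 1, and fix $\alpha,\theta>1$. A *charging curve* is a function $r:[0,1]\to(0,\infty)$ with finitely many affine pieces that is bounded away from zero, right-continuous, and continuous at 1. The time needed to reach level $s$ at full power is
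$$H(s)=\int_0^s\frac{d\xi}{r(\xi)},\qquad\text{and we write } D=H(1).$$

Slot $t\in[T]$ is the time interval $[t-1,t)$. The price $p(\cdot)\in[1,\theta]$ is constant on each slot. A *schedule* is an absolutely continuous function $s:[0,T]\to[0,1]$ with $s(0)=0$. The problem is
$$\min\ \int_0^T p\,ds+\alpha\,(1-s(T))\qquad\text{s.t.}\quad 0\le \dot s\le r(s)\ \text{ a.e.}$$
Thus $H(s)$ grows by at most 1 per slot. The curve $r\equiv1/c$ gives problem $EVC$ of [1], up to scaling.

An online algorithm knows $r$, $\alpha$ and $\theta$. It sees each price at the start of its slot and does not know $T$. Its competitive ratio is the supremum, over inputs fixed in advance, of its expected objective value divided by the offline optimum $OPT$. For a class $\mathcal C$ of curves, $R_{\rm det}(\mathcal C)$ is the supremum over $r\in\mathcal C$ of the best deterministic ratio for $r$. We define $R_{\rm rand}(\mathcal C)$ likewise for randomized algorithms.

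**Definition 1.** A curve is *tapering* if it is non-increasing, and *rising* if it is non-decreasing. It is *single-peaked* if, for some $b$, it is non-decreasing on $[0,b)$ and non-increasing on $[b,1]$. For any curve, let $b(r)$ be the least $b$ such that $r$ is non-increasing on $[b,1]$. The *variation* $V(r)$ is the total variation of $\ln r$ on $[0,b(r)]$.

We use one result of [1] (Lemma 3, Theorems 4 and 5, and Corollary 8 there). For $r\equiv1$, the optimal deterministic ratio $\pi^*\in(1,\alpha)$ is determined by
$$\frac{\alpha-\pi^*p_0}{\alpha-p_0}+\pi^*\ln\frac{\alpha-1}{\alpha-p_0}=1,\qquad p_0=\min\Big\{\theta,\frac{\alpha}{\pi^*}\Big\}.\tag{1}$$

**Remark:** Each of our algorithms runs at full power while $s<1$ and some condition holds. Once the condition fails, it idles for the rest of the slot. Most of our hard curves are sequences of *steps*. A step of energy $e$ and duration $d$ is an interval of charge levels of length $e$ on which $r=e/d$.

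## IV. Comparison with the Offline Schedule

Throughout, $s$ is the online schedule and $z$ is an optimal offline schedule, unless stated otherwise. Let $\gamma=\alpha-1$, and call $y(t)=p(t)-1$ the *excess price*. The excess bills of the two schedules are $A(t)=\int_0^t y\,ds$ and $C(t)=\int_0^t y\,dz$. The online value at time $t$ and the offline optimum are then
$$\eta(t)=1+A(t)+\gamma(1-s(t)),\qquad OPT=1+C(T)+\gamma(1-z(T))\ge1.\tag{2}$$
For $b\in[0,1]$, let $t_b$ be the first time at which $s=b$, or $T$ if there is none.

**Lemma 2.**

*(a) If $s\ge z$ at the start of an interval on which $s$ runs at full power, then $s\ge z$ throughout it.*

*(b) Suppose that $r$ is non-increasing on $[b,1]$ and $\lambda>0$. If, after $t_b$, the schedule $s$ runs at full power whenever $y<\lambda$ and $s<1$, then*
$$z(T)-s(T)\le[z(t_b)-s(t_b)]^++\frac{C(T)-C(t_b)}{\lambda}.$$

*(c) On every curve, never charging is $\alpha$-competitive and always charging is $\theta$-competitive.*

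Part (b) says that on a taper the offline schedule pays for every unit of its lead. On a rising stretch, the lead can grow for free.

## V. Optimal Competitive Ratios

All proofs are in the Appendix.

### A. Tapering Curves

**Theorem 3.** *For tapering curves, $R_{\rm det}=\min\{\sqrt\alpha,\theta\}$ and $R_{\rm rand}=\pi^*$.*

Intuitively, a deterministic algorithm reveals how much of the fast part of the curve it has used up. The adversary then offers a cheap period just long enough to fill that part of an empty battery. A random reservation price hides this information.

### B. Rising and Single-Peaked Curves

Let $Y=\theta-1$, $u=\min\{Y,\gamma\}$ and $\Lambda=\ln(Y/u)$. Note that $\Lambda=0$ when $\theta\le\alpha$. If $\Lambda\ge\alpha$, set $\pi^\uparrow=\alpha$. Otherwise, let $\pi^\uparrow$ be the root in $(1,\alpha)$ of
$$\frac{\alpha-\pi}{\gamma}\Big(1+\frac{(\pi-1)u}{\gamma}\Big)^{1/(\pi-1)}=1-\frac{\Lambda}{\pi}.\tag{3}$$
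The root exists and is unique. Indeed, the left side decreases strictly from $e^{u/\gamma}>1$ to 0, while the right side is non-decreasing, at most 1, and positive at $\pi=\alpha$.

For $\pi=\pi^\uparrow<\alpha$, define
$$g(w)=\begin{cases}\big(1+(\pi-1)w/\gamma\big)^{-\pi/(\pi-1)},&0\le w\le u,\\ u\,g(u)/w,&u<w\le Y,\end{cases}\qquad B(w)=w\,g(w)+\int_w^Y g.$$

**Algorithm CAP.** *At excess price $y$, charge at full power while $A<B(y)$.*

CAP compares its bill with a cap that depends on the current price, and it needs no knowledge of the curve. The caps make overtaking expensive.

**Lemma 4.** *CAP always has $A<\pi^\uparrow-1$. Suppose that $r$ is non-decreasing on $[0,b)$, that $s$ follows CAP until $t_b$, and that $z(t)>s(t)$ for some $t\le t_b$. Then $\eta(t_b)\le\pi^\uparrow OPT$.*

**Theorem 5.** *For rising curves, $R_{\rm det}=\pi^\uparrow$.*

Under a constant limit, prices above $\alpha$ play no role. Here they matter, since a small purchase at such a price can open up a much faster part of the curve. The ratio keeps growing with $\theta$, and it reaches the trivial value $\alpha$ at $\theta=1+(\alpha-1)e^{\alpha}$.

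**Corollary 6.** *For single-peaked curves, $\pi^\uparrow\le R_{\rm det}\le\pi^\uparrow+(\alpha-1)/\pi^\uparrow$. When $\theta=\alpha\to\infty$, both bounds are $(1+o(1))\sqrt{(\alpha\ln\alpha)/2}$.*

### C. Curves of Bounded Variation

Fix any curve, and let $b=b(r)$ and $V=V(r)$. Let $V^+(s)$ and $V^-(s)$ be the upward and downward variation of $\ln r$ on $[0,\min\{s,b\}]$. Set $K=2V+1$ and $\beta=\sqrt{2\alpha/(3V+2)}$.

**Algorithm EXP.** *Charge at full power while*
$$y<\mu\triangleq\beta\exp\big(K+V^-(s)-A/\beta\big).$$

The threshold falls as the bill grows. It rises when the curve slows down, because a lead in time is then cheaper for the offline schedule to buy.

**Lemma 7.** *EXP satisfies $A(T)\le\beta(3V+2)$ and $z(T)-s(T)\le2C(T)/\beta$.*

For the lower bounds, we confront the algorithm with many threats. Each is cheap for the offline schedule to carry out, and the algorithm must insure against each separately.

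**Lemma 8.** *Fix a curve, a number $\nu>0$, an input $\sigma_0$ with $OPT=1$, and $k$ further inputs ("threats") with $OPT\le1+\nu$. Suppose that every deterministic algorithm whose value is below $\alpha/2$ on $m$ of the threats has value at least $m\nu/4$ on $\sigma_0$. Then every randomized algorithm has ratio at least $\min\{k\nu/8,\ \alpha/(4+4\nu)\}$.*

**Theorem 9.** *Let $V\ge0$ and $P=\min\{\alpha,\theta,\sqrt{\alpha(1+V)}\}$. For the curves with $V(r)\le V$,*
$$P/16\le R_{\rm rand}\le R_{\rm det}\le5P.$$
*The lower bound holds on a curve that is first non-increasing and then non-decreasing.*

In particular, a single deep valley already forces a ratio of $\min\{\alpha,\theta\}/16$. The next result shows that the failure of the square-root bound does not require jumps or valleys.

**Theorem 10.** *Let $n$ be an integer with $2\le n\le\alpha+1$, let $\kappa=2^n$, and suppose that $\theta\ge\kappa\sqrt\alpha$. On the affine curve $r(s)=\big(s+\frac1{\kappa-1}\big)\ln2$, which has $V(r)=\ln\kappa$, every randomized algorithm has ratio at least $\frac18\sqrt{\alpha(n-1)}$.*

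Take $\theta=\alpha\to\infty$ and $n=\lfloor\frac12\log_2\alpha\rfloor$. With Corollary 6, this gives $R_{\rm rand}=\Theta(\sqrt{\alpha\ln\alpha})$ for both rising and single-peaked curves.

### D. Arbitrary Curves

**Theorem 11.** *For the class of all curves, $R_{\rm det}=R_{\rm rand}=\min\{\alpha,\theta\}$. This remains true if $T$ is announced in advance.*

The hard curve has many fast steps. Before each one, the algorithm must decide whether to wait for a cheap window that very probably comes. If it does not wait, it loses that step. If it waits once in vain, it is too late for the step served by each later window.

## VI. Numerical Illustration

The table evaluates the exact deterministic ratios at $\alpha=\theta=4.54$, a setting used in the experiments of [1], and for large $\alpha=\theta$.

| Class of curves | $R_{\rm det}$ | $\alpha=\theta=4.54$ | $\alpha=\theta\to\infty$ |
|---|---|---|---|
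| Constant [1] | $\pi^*$ | 1.82 | $\sim\sqrt{\alpha/2}$ |
| Tapering | $\min\{\sqrt\alpha,\theta\}$ | 2.13 | $\sqrt\alpha$ |
| Rising | $\pi^\uparrow$ | 2.59 | $\sim\sqrt{(\alpha\ln\alpha)/2}$ |
| Arbitrary | $\min\{\alpha,\theta\}$ | 4.54 | $\alpha$ |

Our constructions approach the last three values with very steep curves. These values therefore limit what can be guaranteed from the shape alone, and they do not predict performance for a particular vehicle. For curves with $V(r)=O(1)$, Theorem 9 preserves the $O(\sqrt\alpha)$ guarantee of [1].

## VII. Conclusion

The rate limit remains free on tapering curves if the algorithm may randomize. It is not free for deterministic algorithms on that class, and the square-root bound itself fails once the curve may rise. The variation of $\ln r$ determines the worst-case loss up to absolute constants. We have not found the exact deterministic ratio for single-peaked curves or the exact randomized ratio for rising curves, and we leave both open.

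## VIII. Appendix

### A. Proof of Lemma 2

*Proof:* (a) On such an interval, $H(s)-H(z)$ is non-decreasing.

(b) Consider a time after $t_b$ with $z>s$. If $y<\lambda$, then $\dot z\le r(z)\le r(s)=\dot s$. Otherwise, $\dot z-\dot s\le\dot z\le\dot C/\lambda$. Hence $[z-s]^+$ has derivative at most $\dot C/\lambda$ almost everywhere.

(c) Never charging has value $\alpha$, and $OPT\ge1$. Always charging gives $s\ge z$ by (a). Then $OPT\ge s(T)+\alpha(1-s(T))$, while $\eta(T)\le\theta s(T)+\alpha(1-s(T))$. ∎

### B. Proof of Theorem 3

*Proof:* **Upper bounds.** Let $N(\xi)$ be the number of slots with price at most $\xi$. Let $G(\xi)$ be the level reached from empty after $N(\xi)$ slots at full power.

If a schedule crosses the set $E$ of levels during those slots, then $\int_E1/r\le N(\xi)$. Since $1/r$ is non-decreasing, $H(|E|)\le\int_E1/r$, so $|E|\le G(\xi)$. The function $G$ is the distribution function of a random variable $Z\in[1,\theta]\cup\{\infty\}$, and
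$$OPT\ge1+\int_1^\alpha(1-G(\xi))\,d\xi=\mathbb E\min\{Z,\alpha\}.$$

The rule "charge whenever $p\le\tau$" ends at level $G(\tau)$. Its value is therefore at most $\mathbb E f_\tau(Z)$, where $f_\tau(\xi)=\tau$ for $\xi\le\tau$ and $f_\tau(\xi)=\alpha$ otherwise. For $\tau=\sqrt\alpha$, we have $f_\tau(\xi)\le\sqrt\alpha\min\{\xi,\alpha\}$ for all $\xi\ge1$. With Lemma 2(c), this proves the deterministic upper bound.

Now draw $\tau$ with density $\pi^*/(\alpha-\tau)$ on $[1,p_0)$ and an atom $(\alpha-\pi^*p_0)/(\alpha-p_0)$ at $p_0$. The total mass is 1 by (1). For $1\le\xi\le p_0$,
$$\mathbb E_\tau f_\tau(\xi)=\alpha-\mathbb E_\tau\big[(\alpha-\tau)\mathbf 1_{\tau\ge\xi}\big]=\alpha-(\alpha-\pi^*p_0)-\pi^*(p_0-\xi)=\pi^*\xi.$$
Any other possible value $\xi$ of $Z$ exceeds $\alpha/\pi^*$, and there $f_\tau(\xi)=\alpha\le\pi^*\min\{\xi,\alpha\}$. So the random rule is $\pi^*$-competitive.

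**Randomized lower bound.** For $r\equiv1$, the constraints and the objective are linear. The mean of a randomized algorithm is thus a deterministic algorithm with the same expected value, and its ratio is at least $\pi^*$ by [1].

**Deterministic lower bound.** Let $P=\min\{\sqrt\alpha,\theta\}$. Take $n\ge2$ steps of energy $1/n$ and durations $d_i=n^i$. The input consists of rounds. If the algorithm starts a round in step $k$ (a full battery counts as step $n$), the round has $d_1+\dots+d_{k-1}$ slots at price 1 and then $D$ slots at price $P$. The input ends after the first round in which $k$ does not change, so there are at most $n$ rounds.

The cheap part of a round lasts at most $d_k/(n-1)$ slots, during which the online rate is at most $1/(nd_k)$. In total, the algorithm buys at most $1/(n-1)$ at price 1. Writing $s=s(T)$ and using $\alpha\ge P^2$, we get
$$\eta(T)\ge Ps+\alpha(1-s)-\frac P{n-1}\ge P\big(s+P(1-s)\big)-\frac P{n-1}.$$
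Using only the last round, an offline schedule buys $(k-1)/n\ge s-1/n$ at price 1 and the rest at price $P$. Hence $OPT\le s+P(1-s)+P/n$. Letting $n\to\infty$ gives the ratio $P$. ∎

### C. Proof of Lemma 4

*Proof:* Write $\pi=\pi^\uparrow$. For $w\le u$, let
$$J(w)=\gamma\big(1+(\pi-1)w/\gamma\big)^{-1/(\pi-1)}=\big(\gamma+(\pi-1)w\big)g(w).$$
Then $J'=-g$, and (3) reads $\alpha-\pi=J(u)(1-\Lambda/\pi)$. Moreover, $\int_u^Yg=u\,g(u)\Lambda=J(u)\Lambda/\pi$, because either $\Lambda=0$ or $u=\gamma$. Therefore
$$\alpha-\pi+\int_w^Yg=J(w)\qquad(0\le w\le u).\tag{4}$$
In particular, $B(0)=\pi-1$. Since $B'(w)=wg'(w)$, the function $B$ is strictly decreasing. The bill grows only when $y>0$, and then only up to $B(y)$, so $A<\pi-1$.

Next, suppose that $A(t)=B(w)$ for some $t\le t_b$ and $w\in(0,Y]$. We claim that
$$\int_0^t\min\{y,w\}\,ds\ge w\,g(w),\qquad\text{and hence}\qquad s(t)\ge g(w).\tag{5}$$
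Let $\psi(x)=Y$ for $x\le B(Y)$, and $\psi(x)=B^{-1}(x)$ for $B(Y)\le x\le B(w)$. Whenever CAP charges before $t$, both $y$ and $w$ are at most $\psi(A)$, so $\min\{y,w\}\ge yw/\psi(A)$. The integral in (5) is thus at least
$$w\int_0^{B(w)}\frac{dx}{\psi(x)}=w\Big(g(Y)-\int_w^Yg'\Big)=w\,g(w).$$

**Offline cost.** Let $t_0=\inf\{t:z(t)>s(t)\}$. Then $t_0<t_b$ and $s(t_0)=z(t_0)<b$. By Lemma 2(a), CAP is idle just after $t_0$, so $A(t_0)=B(w)$ for some $w\in(0,Y]$.

At any earlier time with $y<w$, we have $A<B(y)$, and therefore $\dot s=r(s)\ge r(z)\ge\dot z$. It follows that
$$C(T)\ge w\,z(t_0)-\int_0^{t_0}[w-y]^+dz\ \ge\ w\,s(t_0)-\int_0^{t_0}[w-y]^+ds\ \ge\ w\,g(w),$$
where the last step is (5). Hence $OPT\ge1+wg(w)$.

**Online cost.** We have $A(t_b)=B(w')$ for some $w'\in(0,w]$. By (2) and (5), $\eta(t_b)\le h(w')$, where $h=\alpha+B-\gamma g$. Since $h'(\xi)=(\xi-\gamma)g'(\xi)$, the function $h$ increases on $[0,u]$ and decreases on $[u,Y]$. By (4), $h(\xi)=\pi(1+\xi g(\xi))$ for $\xi\le u$. As $\xi g(\xi)$ is constant on $[u,Y]$,
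$$\eta(t_b)\le h(\min\{w,u\})=\pi(1+wg(w))\le\pi\,OPT.\qquad∎$$

### D. Proof of Theorem 5

*Proof:* **Upper bound.** If $\pi^\uparrow=\alpha$, never charge. Otherwise, run CAP. If $z$ is ever ahead of $s$, apply Lemma 4 with $b=1$; nothing changes once the battery is full. If $z$ is never ahead, (2) gives
$$\eta(T)\le A(T)+OPT\le\pi^\uparrow-1+OPT\le\pi^\uparrow OPT.$$

**Lower bound.** Let $\pi\in(1,\alpha)$, and suppose that every rising curve admits a deterministic $\pi$-competitive algorithm. It suffices to show that $\Lambda<\alpha$ and $\pi\ge\pi^\uparrow$.

Take $n=N^2$ steps of energy $1/n$ and durations $d_i=2^{n-i}$. Let $y_j=Y(N+1-j)/N$. Round $j\in[N]$ starts with $D$ slots at price $1+y_j$. Suppose that these leave the algorithm at level $s_j$, in step $k$. The round ends with $d_{k+2}+\dots+d_n$ slots at price 1, or none if $k\ge n-1$.

This cheap period, if present, is shorter than $d_{k+1}$. The algorithm therefore cannot pass step $k+1$ during it, and it gains at most $1/n$. An offline schedule can buy the first $\min\{k+1,n\}$ steps at price $1+y_j$ and finish in the cheap period. So on every prefix of the input that contains round $j$,
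$$OPT\le1+y_j(s_j+2/n).$$

For $w\in(y_{j+1},y_j]$, let $a(w)\le1$ be the energy that the algorithm buys at prices above 1 in rounds $1,\dots,j$. It buys at most $1/N$ at price 1 in total, so $y_j(s_j+2/n)\le w\,a(w)+4Y/N$. Its excess bill after round $j$ is $w\,a(w)+\int_w^Ya$. Its value at that point is thus at least
$$\alpha-(\gamma-w)a(w)+\int_w^Ya-\frac\gamma N.$$

Let $\delta=\alpha-\pi-(\gamma+4\pi Y)/N$, which is positive for large $N$, and let $Q(w)=\delta+\int_w^Ya$. The input may end after any round, so competitiveness gives
$$Q(w)\le(\gamma-w)\,a(w)+\pi w'a(w')\qquad(0<w\le w'\le Y).\tag{6}$$

First, take $w'=w$. This yields $Q(w)\le(\gamma+(\pi-1)w)\,a(w)$. Hence $Q(0)\le\gamma$, and $-Q'/Q\ge1/(\gamma+(\pi-1)w)$ almost everywhere. Integrating over $[0,u]$ gives
$$Q(u)\big(1+(\pi-1)u/\gamma\big)^{1/(\pi-1)}\le\gamma.\tag{7}$$

Second, if $u<Y$, take $w=u=\gamma$ in (6). Then $a(w')\ge Q(u)/(\pi w')$ on $[u,Y]$, and integrating gives
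$$Q(u)(1-\Lambda/\pi)\ge\delta.\tag{8}$$
If $u=Y$, (8) holds trivially.

By (8), $\Lambda<\pi<\alpha$. Combining (7) and (8) and letting $N\to\infty$, we find that the left side of (3) is at most its right side. Hence $\pi\ge\pi^\uparrow$. ∎

### E. Proof of Corollary 6

*Proof:* Rising curves are single-peaked, which gives the lower bound. For the upper bound, we may assume $\pi=\pi^\uparrow<\alpha$. Let $b$ be the peak. Follow CAP until $t_b$, and afterwards charge whenever $y<\gamma/\pi$.

The value $\eta$ does not increase after $t_b$. So if $z$ is ahead at some time in $[0,t_b]$, Lemma 4 gives $\eta(T)\le\pi\,OPT$. Otherwise, Lemma 2(b) gives $\gamma(z(T)-s(T))\le\pi C(T)$. Since $A(T)\le\pi-1+\gamma/\pi$,
$$\eta(T)\le\pi+\gamma/\pi+\pi C(T)+\gamma(1-z(T))\le(\pi+\gamma/\pi)\,OPT.$$

For $\theta=\alpha$, equation (3) becomes
$$-\ln\Big(1-\frac{\pi-1}{\alpha-1}\Big)=\frac{\ln\pi}{\pi-1}.$$
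If $\pi$ stayed bounded along a sequence $\alpha\to\infty$, only the left side would tend to 0. So $\pi\to\infty$, both sides tend to 0, and $\pi^2\sim\alpha\ln\pi$. Taking logarithms gives $\ln\pi\sim\frac12\ln\alpha$. Finally, $\gamma/\pi=o(\pi)$. ∎

### F. Proof of Lemma 7

*Proof:* Write $x=A/\beta$ and $q=C/\beta$. EXP charges only when $y<\mu$, so $\frac d{dt}e^x\le e^{K+V^-(s)}\dot s$. Since $V^-$ is non-decreasing and $s\le1$, we get $e^x\le1+e^{K+V^-(s)}\le2e^{K+V^-(s)}$. Thus, at all times,
$$x\le3V+2\qquad\text{and}\qquad\mu\ge\beta/2.$$
This proves the first claim.

The second claim is trivial if $q(T)\ge1/2$, so assume $q(T)<1/2$. By Lemma 2(b) with $\lambda=\beta/2$, it suffices to prove
$$z(t_b)-s(t_b)\le q(t_b).\tag{9}$$
We may assume that $z(t_b)>s(t_b)$.

**The potential.** Let $W(t)=V^+(s(t))+V^-(s(t))\in[0,V]$. On $[0,t_b]$, define the signed lead
$$L=\begin{cases}e^{K-x+W}\int_s^ze^{-V^+(\xi)}d\xi,&z\ge s,\\[3pt]-\,e^{K-x}\int_z^se^{V^-(\xi)}d\xi,&z<s.\end{cases}$$
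The function $W$ has finitely many jumps, and $L$ is Lipschitz between them. A jump $\Delta W$ multiplies a positive $L$ by $e^{\Delta W}$ and leaves a non-positive $L$ unchanged.

Let $\omega=e^{V^+(s)-V^+(z)}$ if $z\ge s$, and $\omega=e^{V^-(z)-V^-(s)}$ otherwise. Differentiating gives, almost everywhere,
$$\dot L=\frac\mu\beta(\omega\dot z-\dot s)-L\dot x+L^+\dot W.$$
(On the set where $z=s$, both sides vanish almost everywhere.)

Clearly $\omega\le1$. Also $\omega\,r(z)\le r(s)$, because $re^{-V^+}$ is non-increasing on $[0,1]$ and $re^{V^-}$ is non-decreasing on $[0,b]$. If EXP idles, then $\mu\le y$ and $\omega\dot z-\dot s\ge0$. If it charges, then $\mu>y$ and $\omega\dot z-\dot s\le0$. In both cases,
$$\mu(\omega\dot z-\dot s)\le y(\omega\dot z-\dot s)\le y(\dot z-\dot s).$$
Therefore
$$\dot L\le\dot q-(1+L)\dot x+L^+\dot W.\tag{10}$$

**A positive lead implies a small bill.** We have $L(0)=0$ and $L(t_b)>0$. While $L\in[-\frac12,0]$, it is continuous and (10) gives $\dot L\le\dot q$. Since $q(T)<\frac12$, it cannot climb from $-\frac12$ to 0. Hence $L>-\frac12$ throughout $[0,t_b]$.

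Dividing (10) by $1+L$ now gives $\frac d{dt}\ln(1+L)\le2\dot q-\dot x+\dot W$. Each jump of $\ln(1+L)$ is at most $\Delta W$. Thus
$$0<\ln(1+L(t_b))\le1-x(t_b)+V,$$
so $x(t_b)\le V+1$.

**A small bill implies a small lead.** The function $e^{-W}L^+$ has no jumps, and by (10) its derivative is at most $\dot q$. At time $t_b$, we therefore have
$$q\ge e^{-W}L\ge e^{K-x-V}(z-s)\ge z-s,$$
because $K=2V+1$. This is (9). ∎

### G. Proof of Lemma 8

*Proof:* Let $m$ be the random number of threats on which the algorithm's value is below $\alpha/2$. If $\mathbb E m\ge k/2$, the expected value on $\sigma_0$ is at least $k\nu/8$. Otherwise, on some threat the value is at least $\alpha/2$ with probability at least $1/2$. The ratio on that input is at least $\alpha/(4+4\nu)$. ∎

### H. Proof of Theorem 9

*Proof:* **Upper bound.** It suffices to treat $V=V(r)$. By (2), Lemma 7 and $2\alpha/\beta\ge1$, EXP satisfies
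$$\eta(T)\le\beta(3V+2)+1+\frac{2\alpha}\beta C(T)+\gamma(1-z(T))\le\Big(\beta(3V+2)+\frac{2\alpha}\beta\Big)OPT.$$
The factor equals $2\sqrt{2\alpha(3V+2)}\le5\sqrt{\alpha(1+V)}$. Lemma 2(c) supplies the other two terms of the minimum.

**Lower bound for $V<2$.** Take $r\equiv1$ and the inputs $(P)$ and $(P,1)$. If the expected purchase in the first slot is at least $1/2$, the ratio on $(P,1)$ is at least $P/2$. Otherwise, the ratio on $(P)$ is at least $\alpha/(2P)\ge P/6$.

**Lower bound for $V\ge2$.** Let $n=\lfloor V/2\rfloor$, so that $1+V\le5n$. The curve has $n$ steps of energy $1/(2n)$ and durations $2,4,\dots,2^n$, followed by one step of energy $1/2$ and duration 1. Its variation is $(2n-1)\ln2+\ln n\le2n\le V$.

For $j=1,\dots,n$ in turn, the input $\sigma_0$ has a block of $2^j$ slots at price $P$ and then $2^j$ slots at price 1. It ends with one more slot at price 1. It has $D$ cheap slots, so $OPT=1$.

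Threat $\sigma_j$ agrees with $\sigma_0$ through the $j$-th expensive block, and then ends with $\sum_{i=j+1}^n2^i+1$ slots at price 1. An offline schedule buys only step $j$ at price $P$. Hence $OPT\le1+\nu$ with $\nu=P/(2n)$.

Fix a deterministic algorithm, and let $h$ be the running total of the increase of $H(s)$ during expensive slots. Suppose that its value on $\sigma_j$ is below $\alpha/2$. Then it ends above level $1/2$, that is, with $H(s)>D-1$. As $\sigma_j$ has only $D-2^j$ cheap slots, $h$ exceeds $2^j-1\ge2^{j-1}$ by the end of the $j$-th expensive block. The same then holds on $\sigma_0$.

While $h$ passes from $2^{j-2}$ to $2^{j-1}$, we have $H(s)\le\sum_{i=1}^{j-1}2^i+2^{j-1}$. The algorithm is therefore within the first $j$ steps, where $r\ge2^{-j}/(2n)$. During this passage it buys at least $1/(8n)$ at price $P$, and so pays at least $\nu/4$. The passages for different $j$ are disjoint.

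Lemma 8 now gives the lower bound $\min\{P/16,\ \alpha/(4+2P/n)\}$. Since $P\le\alpha$ and $P^2\le5n\alpha$, we have $4+2P/n\le14\alpha/P$. The minimum is thus $P/16$. ∎

### I. Proof of Theorem 10

*Proof:* After $i$ slots at full power, an empty battery reaches level $\ell_i=(2^i-1)/(2^n-1)$. In particular, $D=n$. Let $\nu=\sqrt{\alpha/(n-1)}\ge1$. For $j=2,\dots,n$, block $j$ consists of $n$ slots at price $p_j=\nu2^{n-j}\in[1,\theta]$.

The input $\sigma_0$ consists of all blocks in order, followed by $n$ slots at price 1, so $OPT=1$. Threat $\sigma_j$ consists of blocks $2,\dots,j$, followed by $n-j$ slots at price 1. There, $OPT\le1+p_j\ell_j\le1+\nu$.

A deterministic algorithm with value below $\alpha/2$ on $\sigma_j$ ends above $1/2>\ell_{n-1}$. It must therefore be above $\ell_{j-1}$ after block $j$. So on $\sigma_0$ it buys the levels between $\ell_{j-2}$ and $\ell_{j-1}$ at prices at least $p_j$. This costs at least $p_j2^{j-2-n}=\nu/4$, and these ranges of levels are disjoint.

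Lemma 8 with $k=n-1$ gives a ratio of at least $\min\{(n-1)\nu/8,\ \alpha/(8\nu)\}=\frac18\sqrt{\alpha(n-1)}$. ∎

### J. Proof of Theorem 11

*Proof:* The upper bound is Lemma 2(c). For the lower bound, let $U=\min\{\alpha,\theta\}$. Fix an integer $k\ge5$, and let $n=k^2$ and $d_i=(4k)^{n-i}$.

For $i=1,\dots,n$ in turn, the curve has a *fast* step of energy $(1-1/k)/n$ and duration $d_i$, followed by a *slow* step of energy $1/(kn)$ and duration $2d_1$. The input is random and has $n$ rounds. Round $i$ consists of:

1. $d_i$ slots at price $U$;
2. independently with probability $1-1/k$, a *window* of $d_i$ slots at price 1;
3. $2d_1$ slots at price $U$.

We append slots at price $U$ so that all inputs have the same length $T$.

**Offline cost.** In this proof, let $z$ be the schedule that idles in part 1 of every round that has a window, and otherwise runs at full power. In round $i$, it crosses fast step $i$ and slow step $i$, and it crosses the former at price 1 if there is a window. Hence $\mathbb E\,OPT\le1+2U/k$.

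**Online cost.** Fix a deterministic algorithm. We bound the energy that it buys at price 1. The lag $\Delta=H(z)-H(s)$ can decrease only while $z$ idles, hence by at most $d_i$ in round $i$. So $\Delta>-2d_1$ throughout the rounds, and during window $i$ the algorithm has not reached fast step $i+1$.

The slow steps contain energy $1/k$ in total. In window $i$, the fast steps before the $i$-th yield at most $d_i/(nd_{i-1})=1/(4kn)$. It remains to count what window $i$ yields on fast step $i$.

Call round $i$ *patient* if, after part 1, the algorithm still needs time at least $d_i/k$ to complete fast step $i$. The yield is at most $1/n$ in a patient round, and at most $1/(kn)$ in any other round.

Suppose that a patient round $i<n$ has no window. After part 1, $z$ has completed fast step $i$, so $\Delta\ge d_i/k=4d_{i+1}$. In all later rounds,
$$\Delta\ge4d_{i+1}-\sum_{l>i}d_l\ge2d_{i+1}.$$
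Consequently, in every later window $j$, the algorithm has not reached fast step $j$, and the yield is zero.

Whether a round is patient is decided before its window is drawn. The expected number of patient rounds, up to and including the first one without a window, is therefore at most $k$. Altogether, the expected energy bought at price 1 is at most
$$\frac1k+\frac1{4k}+\frac1k+\frac kn\le\frac4k.$$

Every other unit costs $U$ if it is bought and $\alpha\ge U$ if it is not. Thus $\mathbb E\,\eta(T)\ge U(1-4/k)$, and by averaging the same holds for randomized algorithms. The competitive ratio is at least $U(1-4/k)/(1+2U/k)$, which tends to $U$ as $k\to\infty$. ∎
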